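# Linear-Quadratic Mean Field Games with a Major Player: self-similar versus log-periodic escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear-quadratic (LQ) mean field games with a major player, the Nash certainty equivalence (NCE) system, the quadratic master equations and asymptotic solvability all fail at the same horizon. We ask what happens at that horizon. We classify the singularities for scalar states, one type of minor players and nonzero control coefficients, under a nondegeneracy condition on the major player's cost. Besides the pole known from games without a major player, there are self-similar singularities with a continuously varying residue and log-periodic ones governed by a limit cycle. The remaining possibilities form an explicit finite list. If the major player has a running state cost, then for almost every terminal cost only self-similar singularities with residue greater than 2 can occur, and these are stable. In an explicit family, asymptotic solvability fails exactly when one cost weight lies in an interval or in one of two asymptotically geometric sequences. Hence it has no criterion built from finitely many polynomial, exponential and restricted analytic functions.

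## 1. Introduction

Huang [10] introduced LQ mean field games with a major player and solved them by the NCE approach. In [11] he proved that, for homogeneous minor players, three properties are equivalent: the NCE system is solvable, the master equations have a quadratic solution, and the finite games are asymptotically solvable in the sense of Ma and Huang [13]. Firoozi [9] connected the NCE solution with the probabilistic formulation of Carmona and Wang [2]. One number therefore decides solvability, namely the escape time of a system of coupled Riccati equations.

Work on nonlinear models gives conditions that prevent singularities. Short horizons are treated in [1, 16]. Delarue and Mou [6] and Meynard [15] reach arbitrary horizons by combining monotonicity with a large noise of the major player. Without a major player the singularity is understood. Huang and Zhou [12] reduce asymptotic solvability to one nonsymmetric Riccati equation, which Radon's lemma linearizes, so its singularities are poles.

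We ask what the common singularity in [11] looks like, and know of no earlier description of it. We answer for scalar states and one type of minor players, with nonzero control coefficients and under condition (H) below.

- Theorem 4 lists all possible escapes. In the two main new types, the major player's gain on its own state behaves like $x/s$, where $s$ is the distance to the escape time. The factor $x$ is a constant in one type and a nonconstant periodic function of $\log s$ in the other.
- Theorem 6 shows that, when $Q_0>0$, almost every escape has a constant $x>2$, and that such escapes persist under perturbation.
- Theorem 7 exhibits log-periodic escapes at the boundary of the solvable region, where they rule out a closed-form solvability criterion.

Passing to logarithmic time is standard in blow-up theory [8]. A log-periodic solution at a threshold is the phenomenon found numerically by Choptuik [3] in gravitational collapse. Lemma 1 uses the usual inversion of a Riccati matrix from control-filter duality. We also use a classical theorem on quadratic planar systems [4, 5] and Markus's results on asymptotically autonomous equations [14].

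Section 2 presents the model and its limits at an escape time. Section 3 studies a planar system, in terms of which Section 4 states the classification. Section 5 treats typical and critical escapes, and Section 6 concludes.

*Notation.* A prime denotes the derivative in the time to go $\tau=T-t$. At a finite escape time $\tau^*$ we put $s=\tau^*-\tau$ and $\xi=-\log s$. A dot denotes $d/d\xi$, and a subscript $*$ denotes a limit as $s\downarrow0$. The constant $C$ may change from line to line.

## 2. The LQ Mean Field Game and Its Escape Time

Consider the model of [11] with scalar states. With $X^{(N)}=\frac1N\sum_{i=1}^NX_i$,

$$
\begin{aligned}
dX_0&=(A_0X_0+B_0u_0+F_0X^{(N)})dt+D_0dW_0,\\
dX_i&=(AX_i+Bu_i+FX^{(N)}+GX_0)dt+DdW_i .
\end{aligned}
$$

The running costs, discounted at rate $\rho$, are

$$
Q_0(X_0-\Gamma_0X^{(N)})^2+R_0u_0^2,\qquad Q(X_i-\Gamma_1X_0-\Gamma_2X^{(N)})^2+Ru_i^2 .
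$$

The terminal costs have the same state terms, with parameters $Q_{0f},\Gamma_{0f}$ and $Q_f,\Gamma_{1f},\Gamma_{2f}$. State weights are nonnegative and $R_0,R>0$. Constant offsets do not enter the Riccati equations and are omitted. We assume $B_0B\ne0$ and scale the costs so that $B_0^2/R_0=B^2/R=1$.

### 2.1 The Nash certainty equivalence equation system

Let $P=\begin{pmatrix}p&q\\q&r\end{pmatrix}\ge0$ be the major player's Riccati matrix. From the minor player's matrix $P_1$ in [11], form the row

$$
L=(\mu,\lambda)=(P_{1,12},\ P_{1,11}+P_{1,13}).
$$

Put $a_0=A_0-\rho/2$, $a_1=A-\rho/2$, $a=a_1+F$, and

$$
\mathbb A=\begin{pmatrix}a_0&F_0\\G&a\end{pmatrix},\quad
\mathbb Q=Q_0\begin{pmatrix}1&-\Gamma_0\\-\Gamma_0&\Gamma_0^2\end{pmatrix},\quad
c=(c_1,c_2)=Q(-\Gamma_1,1-\Gamma_2).
$$

With $\mathcal K=\mathbb A-e_2L$, the NCE equations give

$$
P'=P\mathcal K+\mathcal K^TP-Pe_1e_1^TP+\mathbb Q,\qquad
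L'=L(\mathcal K-e_1e_1^TP)+a_1L+c, \tag{1}
$$

where $P(0)=Q_{0f}(1,-\Gamma_{0f})^T(1,-\Gamma_{0f})$ and $L(0)=Q_f(-\Gamma_{1f},1-\Gamma_{2f})$.

The entry $P_{1,11}$ solves a standard, globally solvable Riccati equation. The remaining unknowns solve linear equations once $(P,L)$ is known. Let $[0,\tau^*)$ be the maximal interval of (1). By [11], each of the three properties in the introduction holds on $[0,T]$ if and only if $T<\tau^*$.

We use the following condition.

**(H)** $Q_{0f}>0$, and either (H1) $Q_0>0$ and $\Gamma_0\ne\Gamma_{0f}$, or (H2) $Q_0=F_0=0$ and $\Gamma_{0f}\neq0$.

### 2.2 Limits at the escape time

Where $r>0$, define

$$
\epsilon=1/r,\quad \theta=q/r,\quad \delta=p-q^2/r,\quad h=\mu-\lambda\theta,\quad \nu=-\lambda\epsilon,\quad j=\lambda^2\epsilon .
$$

With $m=F_0\delta-Q_0\Gamma_0(1+\Gamma_0\theta)$, substitution in (1) gives

$$
\begin{aligned}
\theta'&=G-h+(a_0-a-\delta-F_0\theta)\theta+m\epsilon,\\
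h'&=(a_0+a_1-\delta-F_0\theta)h+c_1-c_2\theta+m\nu,\\
\delta'&=2(a_0-F_0\theta)\delta-\delta^2+Q_0(1+\Gamma_0\theta)^2 .
\end{aligned}\tag{2}
$$

With $b_1=a+a_1+F_0\theta$, $b_2=F_0h+c_2$ and $b_3=2a+2F_0\theta+Q_0\Gamma_0^2\epsilon$, it also gives

$$
\begin{aligned}
\epsilon'&=-2\nu+\theta^2-b_3\epsilon, &
\lambda'&=-\lambda^2+b_1\lambda+b_2-(h+\lambda\theta)\theta/\epsilon,\\
\nu'&=-j+h\theta+(b_1-b_3)\nu-b_2\epsilon,\quad &
j'&=h^2-\mu^2+(2b_1-b_3)j-2b_2\nu .
\end{aligned}\tag{3}
$$

**Lemma 1.** *Assume (H) and $\tau^*<\infty$. Then $r>0$ on $(0,\tau^*)$, the functions $\theta,h,\delta,\epsilon,\nu,j$ have finite limits at $\tau^*$, and $\theta_*=\epsilon_*=\nu_*=0$.*

*Proof.* Assume (H1). We have

$$
(\det P)'=(2\operatorname{tr}\mathcal K-p)\det P+\operatorname{tr}(\mathbb Q\operatorname{adj}P).
$$

The last term is nonnegative and equals $Q_0Q_{0f}(\Gamma_0-\Gamma_{0f})^2$ at $\tau=0$. Hence $P>0$ for $\tau>0$. Put $E=P^{-1}$ and $\Sigma=\binom IL E\binom IL^T\ge0$. Differentiation gives

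$$
\Sigma'=\mathcal H\Sigma+\Sigma\mathcal H^T-\Sigma\begin{pmatrix}\mathbb Q&0\\0&0\end{pmatrix}\Sigma+\operatorname{diag}(1,0,-\mu^2),\qquad
\mathcal H=\begin{pmatrix}-\mathbb A&e_2\\c&a_1\end{pmatrix}.
$$

Thus $(\operatorname{tr}\Sigma)'+\mu^2\le C(1+\operatorname{tr}\Sigma)$. Near $\tau^*$, the matrix $\Sigma$ is therefore bounded and $\mu^2$ is integrable, so $\Sigma_*$ exists.

The block $E_*$ is singular, since otherwise $P$ and $L$ would stay bounded. If $E_*\omega=0$, then $\Sigma_*\binom\omega0=0$ by positivity, so $(\omega^TE\omega)'\to\omega_1^2$. As $\omega^TE\omega$ is nonnegative and tends to zero, $\omega_1=0$. Hence $\ker E_*=\mathbb Re_2$, and $E_{11}$ has a positive limit. The assertions follow from $\nu^2=j\epsilon$ and

$$
\delta=\frac1{E_{11}},\quad \theta=-\frac{E_{12}}{E_{11}},\quad \epsilon=\frac{\det E}{E_{11}},\quad h=\frac{\Sigma_{31}}{E_{11}},\quad j=\Sigma_{33}-h^2E_{11}.
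$$

Assume (H2). Since $q^2\le pr$, equation (1) keeps $r$ positive. Then $\delta=m=0$, and $(\theta,h)$ solves a linear equation. By (3), $(\epsilon+j)'+\mu^2\le C(1+\epsilon+j)$, so all the limits exist. Escape forces $\epsilon_*=0$, hence $\nu_*=0$. Then $\epsilon'\to\theta_*^2$, which forces $\theta_*=0$. ∎

## 3. The Rescaled Planar System

The main escapes will be described by

$$
\dot x=x(2y-x-1),\qquad \dot y=y(y+1-x)+\gamma x,\qquad \gamma\in\mathbb R. \tag{4}
$$

The open quadrant $\mathcal Q=\{x,y>0\}$ contains exactly one equilibrium,

$$
x_\gamma=1+2\gamma+2\sqrt{1+\gamma+\gamma^2},\qquad y_\gamma=(x_\gamma+1)/2 .
$$

The map $\gamma\mapsto x_\gamma$ increases from $0$ to $\infty$, with $x_{-3/8}=2$ and $x_0=3$. The Jacobian at the equilibrium has trace $2-x_\gamma$ and determinant $(x_\gamma^2+3)/2$. So the equilibrium is a hyperbolic sink exactly when $\gamma>-3/8$.

The origin is a saddle. Let $\mathcal S_\gamma$ be the branch of its stable manifold in $x>0$.

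For $\gamma<0$, the variable $v=|\gamma|x/y$ turns (4) into the case $k=1$, $\alpha=1/|\gamma|$, $\varepsilon_i=0$ of the next lemma.

**Lemma 2.** *Let $k\in\{1,2,3\}$ and $0\le\alpha(\xi)\le\bar\alpha$. Suppose that positive functions $y,v$ on $[\xi_0,\infty)$ satisfy*

$$
\dot y/y=y+1-v-\alpha vy+\varepsilon_1,\qquad \dot v/v=y+v-k-1+\varepsilon_2, \tag{5}
$$

*with $|\varepsilon_i|\le(1+v)/100$. There are $v_-,y_-,y_+>0$, depending only on $\bar\alpha$, such that $v_-\le v\le5$ and $y\le y_+$. Moreover, $\dot y/y\le-1/8$ whenever $y\le y_-$.*

*Proof.* If $v\ge5$, then $\dot v\ge v^2/10$ and $v$ blows up. So $v<5$ and $|\varepsilon_i|\le0.06$. Choose $v_0\le1/4$ with $\bar\alpha v_0\le1/2$. Then

$$
v\le v_0\quad\Longrightarrow\quad \dot y\ge y(y+1)/2\ \text{ and }\ \dot v/v\le y-1. \tag{6}
$$

For $y\ge10$ we have $\dot v/v\ge y/2$ and $\dot y/y\ge-5\bar\alpha y$, so $yv^{10\bar\alpha}$ is nondecreasing there. Suppose $y\ge y_+:=11(5/v_0)^{10\bar\alpha}$ at some time. By (6), and because $y$ cannot blow up, there is a time with $y\ge y_+$ and $v\ge v_0$. From then on $y\ge11$, so $v$ is unbounded, a contradiction.

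Suppose $v\le v_-:=v_0e^{-2y_+}$ at some time. By (6), $v$ does not increase until $y\ge1$. During the next two time units $v\le v_0$, and (6) makes $y$ blow up. This is again a contradiction.

Finally, let $y\le y_-$ and $v\le k+\frac12$ at some time, with $y_-<1/4$. Since $\dot y\le2y$ for $y\le1/4$, we have $y\le1/4$ for a time $\frac12\log(1/(4y_-))$. Meanwhile $\dot v/v\le-1/8$. For small $y_-$ this takes $v$ below $v_-$. Thus $y\le y_-$ implies $v>3/2$, and (5) gives the last assertion. ∎

We use the following theorem [4, 5]: *a planar quadratic system with an invariant straight line has at most one limit cycle, and such a cycle is hyperbolic.* In (4), the line $x=0$ is invariant.

**Lemma 3.** *i) If $\gamma\notin(-3/8,0)$, the equilibrium is the only nonempty compact invariant subset of $\mathcal Q$.*

*ii) If $-3/8<\gamma<0$, there is exactly one periodic orbit $(x^\circ,y^\circ)$ in $\mathcal Q$. It is hyperbolic and repelling, with Floquet exponent $\chi=2-\bar x>0$, where $\bar x$ is the mean of $x^\circ$. Orbits inside it converge to the sink, and no orbit outside it has compact closure in $\mathcal Q$. The orbit $\mathcal S_\gamma$ spirals onto it from outside as $\xi\to-\infty$.*

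*Proof.* i) Let $V$ be the vector field (4). For $\gamma\ge0$,

$$
\operatorname{div}\frac{V}{xy^2}=-\frac1{xy^2}-\frac{2\gamma}{y^3}<0 .
$$

For $\gamma\le-3/8$, take $\psi=x^{-6/7}(y-\gamma)^{-15/7}$. Then

$$
\frac{7(y-\gamma)}{\psi}\operatorname{div}(\psi V)=\Big(y-\frac32\Big)^2-\Big(\gamma+\frac38\Big)(16y+6),
$$

which is positive off a line. Dulac's criterion excludes periodic orbits and homoclinic loops. The Poincaré–Bendixson theorem gives i).

ii) The orbit $\mathcal S_\gamma$ is tangent at the origin to $y=|\gamma|x/2$. In $x>0$ the set $\{y\le0\}$ is forward invariant, so $\mathcal S_\gamma\subset\mathcal Q$. Lemma 2 applies to each of its forward half-orbits. It shows that $\mathcal S_\gamma$ is bounded and that its remote past lies in the compact set $\{y_-\le y\le y_+,\ v_-\le v\le5\}$. Its $\alpha$-limit set cannot contain the sink, so it is a periodic orbit.

Periodic orbits are isolated. Otherwise, by analyticity of return maps, an annulus of them would extend all the way in to the sink. The quoted theorem now gives uniqueness and hyperbolicity. The cycle is repelling because it is the $\alpha$-limit set of $\mathcal S_\gamma$.

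On the cycle, $2y-x-1$ has mean zero, so $\operatorname{div}V=4y-3x$ has mean $2-\bar x$. The remaining assertions follow from the Poincaré–Bendixson theorem. ∎

## 4. Classification of the Escapes

**Theorem 4.** *Assume (H) and $\tau^*<\infty$. Exactly one row of the table holds as $s\downarrow0$, with entries other than $O(1)$ being asymptotic equivalents. In every row except P, there are $k\in\{1,2,3\}$ and $g\ne0$ with $q/r\sim gs^k$, and we put $\gamma=G/g$.*

| Type | Condition | $p$ | $\lambda$ | $r$ |
|---|---|---|---|---|
| P | $j_*>0$ | $O(1)$ | $-1/s$ | $1/(j_*s^2)$ |
| S | $k=1$ | $x_\gamma/s$ | $-(1+y_\gamma)/s$ | $x_\gamma/(g^2s^3)$ |
| L | $k=1$, $-\frac38<\gamma<0$ | $x^\circ/s$ | $-(1+y^\circ)/s$ | $x^\circ/(g^2s^3)$ |
| T$_0$ | $k=2$, $G=0$ | $(3+2\sqrt6)/s$ | $-(4+\sqrt6)/s$ | $(3+2\sqrt6)/(g^2s^5)$ |
| T$_+$ | $k\ge2$, $\gamma>0$ | $4\gamma/s^k$ | $-2\gamma/s^k$ | $4\gamma/(g^2s^{3k})$ |
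| T$_-$ | $k\ge2$, $\gamma<0$ | $O(1)$ | $-(k+2)/(2s)$ | $k(k+2)/(4\lvert Gg\rvert s^{k+2})$ |

*In row L, the functions $x^\circ,y^\circ$ are evaluated at $\phi-\log s$ for a constant phase $\phi$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The letters stand for pole, self-similar, log-periodic and tangential. We call $x_\gamma$ the residue of an escape of type S. When $G=0$, it equals 3 whatever the other parameters are. Theorem 7 shows that types P and L occur, and that type S occurs with every positive residue. We do not decide whether each tangential row is attained.

## 5. Typical and Critical Escapes

To compare nearby models, we use $\theta$ as a clock. For $g_0\neq0$, put

$$
\hat x=\frac{\theta^3}{g_0\epsilon},\qquad \hat y=-\frac{\lambda\theta}{g_0}-1,\qquad d\hat\xi=\frac{g_0}{\theta}\,d\tau .
$$

**Lemma 5.** *Fix $g_0\ne0$, $\gamma_0\in\mathbb R$, a compact set $\mathcal D\subset\mathcal Q$, a bound on the coefficients and on $\delta(\tau_1)$, and $\varepsilon>0$. Suppose that (H) holds and that, at time $\tau_1$, we have $\theta/g_0>0$ and $|\theta|+|h-G-g_0|+|G-\gamma_0g_0|$ is sufficiently small.*

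*Then, while $(\hat x,\hat y)\in\mathcal D$, this pair solves (4) with $\gamma=\gamma_0$ in the time $\hat\xi$, up to an error smaller than $\varepsilon$. If it never leaves $\mathcal D$, there is an escape of type S or L, with $|\gamma-\gamma_0|<\varepsilon$, whose limiting orbit is within $\varepsilon$ of $\mathcal D$.*

*Proof.* In $\mathcal D$ we have $\epsilon=O(|\theta|^3)$ and $\nu=O(\theta^2)$. By (3),

$$
\begin{aligned}
d\hat x/d\hat\xi&=\hat x\,(3\theta'/g_0+2\hat y+2-\hat x)+O(|\theta|),\\
d\hat y/d\hat\xi&=(\hat y+1)(\theta'/g_0+\hat y+1-\hat x)+\hat xh/g_0+O(|\theta|).
\end{aligned}
$$

This is (4) when $\theta'=-g_0$ and $h/g_0=1+\gamma_0$.

By (2), the derivatives of $\theta,h,\delta$ are bounded and $\theta'$ is close to $-g_0$. So the remaining time is $O(|\theta(\tau_1)|)$, and the smallness assumptions persist. If the pair stays in $\mathcal D$, the solution continues until $\theta\to0$, with $r\asymp s^{-3}$. Theorem 4 applies, with $g$ close to $g_0$. ∎

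### 5.1 The typical escape

**Theorem 6.** *i) Fix the dynamics and the running costs, with $Q_0>0$. For Lebesgue almost every $(Q_{0f},Q_f,\Gamma_{0f},\Gamma_{1f},\Gamma_{2f})\in(0,\infty)^2\times\mathbb R^3$, either $\tau^*=\infty$ or the escape has type S with $x_\gamma>2$.*

*ii) Among the models satisfying (H), those with an escape of type S and $x_\gamma>2$ form an open set.*

*Proof.* Part i) is proved in Appendix B. For ii), let $\mathcal D\subset\{x>2\}$ be a small ellipse about the sink, across whose boundary (4) points strictly inward. At a time $\tau_1$ close to $\tau^*$, the given model satisfies the assumptions of Lemma 5, with $(\hat x,\hat y)$ in the interior of $\mathcal D$. The same holds for nearby models, whose solutions therefore never leave $\mathcal D$. Their escapes cannot have type L, because $\bar x<2$ on the cycle. ∎

### 5.2 Log-periodic escape and the asymptotic solvability problem

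Consider the family

$$
\begin{gathered}
A_0=A=F_0=F=Q_0=Q=\rho=0,\qquad G=\gamma,\\
\Gamma_{0f}=-1,\quad Q_f=1,\quad \Gamma_{1f}=y_\gamma-\gamma,\quad \Gamma_{2f}=2+y_\gamma,
\end{gathered}\tag{7}
$$

in which the major player's terminal weight $Q_{0f}>0$ is free. It satisfies (H2).

**Theorem 7.** *i) For every $\gamma\in\mathbb R$, the choice $Q_{0f}=x_\gamma$ gives an escape of type S with residue $x_\gamma$.*

*ii) Let $-3/8<\gamma<0$. There are numbers $0<x_-<x_\gamma<x_+$ and strictly monotone positive sequences $x_-^i\uparrow x_-$, $x_+^i\downarrow x_+$ with the following properties.*

- *For $Q_{0f}\in(x_-,x_+)$, we have $\tau^*=1$ and the type is S.*
- *For $Q_{0f}=x_\pm$, we have $\tau^*=1$ and the type is L.*
- *For $Q_{0f}=x_\pm^i$, we have $\tau^*=1$ and the type is P.*
- *For every other $Q_{0f}>0$, we have $\tau^*=\infty$.*

*Moreover, $(x_\pm^{i+1}-x_\pm)/(x_\pm^i-x_\pm)\to e^{-\chi\Pi}$, where $\Pi$ is the period of the cycle.*

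*iii) Let $-3/8<\gamma<0$ and $\varepsilon>0$. If the parameters other than $Q_{0f}$ are sufficiently close to (7) and (H) holds, then some $Q_{0f}$ within $\varepsilon$ of $x_+$ gives an escape of type L.*

*Proof.* By (2), $h\equiv1+\gamma$ and $\theta=1-\tau$. By Lemma 1, an escape is possible only at $\tau=1$. Put $s=1-\tau$. By (3), the functions $x=s^3r$ and $y=-s\lambda-1$ solve (4) exactly, starting from $(Q_{0f},y_\gamma)$. This proves i).

ii) By Theorem 4, an escape occurs only if $(x,y)$ tends to the origin, the sink or the cycle. Conversely, in each of these cases $\lambda\to-\infty$. By Lemma 3, the escaping initial points are therefore those on $\mathcal S_\gamma$ or in the closed disc bounded by the cycle.

On the line $y=y_\gamma$ we have $\dot y=(y_\gamma-\gamma)(x_\gamma-x)$. So the two half-lines on either side of the sink are transversal to the flow. The cycle meets each once, at $x_\pm$. The spiral $\mathcal S_\gamma$ meets each in a monotone sequence converging to $x_\pm$. The limiting ratio is the multiplier of the inverse return map.

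iii) Let $\mathcal D$ be a thin annulus about the cycle, which (4) leaves transversally through both boundary curves. Take a short segment $I$ of values of $Q_{0f}$ about $x_+$.

In the model (7), for $\tau_1$ close to 1, the two endpoints of $I$ give points in different components of the complement of $\mathcal D$. The assumptions of Lemma 5 then hold uniformly on $I$. Both facts persist for nearby models, so the image of some subsegment of $I$ crosses $\mathcal D$.

On that subsegment, the values whose orbits leave through the inner boundary and through the outer boundary form disjoint, nonempty, relatively open sets. By connectedness, some orbit never leaves. Lemma 5 gives an escape, and its type is L because it stays away from the sink. ∎

**Corollary 8.** *Even for scalar states and a fixed horizon $T\ge1$, the set of asymptotically solvable models is not definable in any o-minimal structure on the real field.*

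*Proof.* By Theorem 7 ii), its intersection with a line has infinitely many components. ∎

**Remark 2.** By [7], this excludes every finite criterion formed from polynomials, exponentials, logarithms and analytic functions on compact boxes, even with quantifiers. Without a major player, the criterion of [12] says that a determinant, analytic in time and in the parameters, does not vanish on $[0,T]$. Along a compact segment of parameters, that condition defines a finite union of intervals.

## 6. Conclusion

For scalar games satisfying (H), the failure shared by the three frameworks of [11] is described by Theorem 4. When $Q_0>0$, almost every escape is self-similar with residue greater than 2. The value 2 marks the birth of a repelling limit cycle, which produces log-periodic escapes and a solvable region with no closed-form description. The classification for vector states or several types of minor players remains open.

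## Appendix A: Proof of Theorem 4

By Lemma 1, the functions $\theta,h,\delta,b_1,b_2,b_3$ are bounded near $\tau^*$, and $\theta=O(s)$.

**Step 1: The pole.** If $j_*>0$, then (3) gives $\nu\sim j_*s$ and $\epsilon\sim j_*s^2$. This is row P.

From now on let $j_*=0$. Since $-\epsilon'\le2\sqrt{j\epsilon}+C\epsilon$,

$$
\epsilon=o(s^2),\qquad \nu=o(s). \tag{A.1}
$$

**Step 2: The order of vanishing of $\theta$.** Let $(\theta^0,h^0,\delta^0)$ be the analytic solution of (2) with $\epsilon=\nu=0$ and the same value at $\tau^*$. Put

$$
\mathcal N=\int_\tau^{\tau^*}(|\nu|+\epsilon)=o(s^2).
$$

By Gronwall's inequality, the two solutions differ by $O(\mathcal N)$. Hence

$$
\theta'=(\theta^0)'+o(s^2),\qquad \theta=\theta^0+o(s^3). \tag{A.2}
$$

We claim that $\theta^0\not\equiv0$. Otherwise $|\theta|\le C\mathcal N$. Integrating (3) from $\tau^*$ gives, in turn,

$$
\nu\ge-C\mathcal N,\qquad \epsilon\le C\mathcal N,\qquad 2\int_\tau^{\tau^*}\nu\le\epsilon+Cs\mathcal N .
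$$

Therefore $\mathcal N\le\epsilon/2+Cs\mathcal N$, and $\theta/\epsilon$ is bounded. Then $\lambda'\le-\lambda^2+C(1+|\lambda|)$. Since $\lambda$ is finite before $\tau^*$, comparison gives $\lambda\ge-1/s-C$. Now $(\log\epsilon)'\ge-2/s-C$, which contradicts (A.1).

So $\theta^0=gs^k+O(s^{k+1})$ for some $k\ge1$ and $g\ne0$. There are two restrictions on $k$.

- If $G=0$ and $k\ge3$, then (2) gives $h^0=O(s^2)$ and $c_1=0$. The set $\{\theta=h=0\}$ is then invariant, so $\theta^0\equiv0$.
- If $G\neq0$ and $k\ge4$, then $h^0=G+O(s^3)$ and $(a_0+a_1-\delta^0)G+c_1=O(s^2)$. All three derivatives then vanish at $\tau^*$, and again $\theta^0\equiv0$.

Thus $k\le3$, with $k\le2$ when $G=0$. By (A.2), $\theta\sim gs^k$ and $s\theta'/\theta=-k+o(1)$. The last error is $O(s)$ when $k=1$.

**Step 3: The rescaled equations.** Let $\hat\lambda$ solve $\hat\lambda'=-\hat\lambda^2+b_1\hat\lambda+b_2$ with a pole at $\tau^*$. Considering $1/\hat\lambda$ shows that it exists and that $\hat\lambda=-1/s+O(1)$. Put

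$$
x=s\theta^2/\epsilon,\qquad y=s(\hat\lambda-\lambda),\qquad \beta=s(h/\theta+\hat\lambda).
$$

Then

$$
p=\delta+x/s,\qquad s\lambda=-1-y+O(s),\qquad r=x/(s\theta^2). \tag{A.3}
$$

From (3) we obtain

$$
\dot x=x\,(2y-x+1-2k+o(1)),\qquad \dot y=y\,(y+1-x+O(s))+\beta x, \tag{A.4}
$$

$$
\frac d{d\xi}\log\frac{\epsilon}{s^2}=x-2y+O(s). \tag{A.5}
$$

By (2), $h=G-\theta'+O(|\theta|+\epsilon)$. This gives

- $\beta=\gamma+O(s)$ if $k=1$;
- $\beta\to1$ if $k=2$ and $G=0$;
- $\beta\sim\gamma s^{1-k}$ if $k\ge2$ and $G\ne0$.

For $k=1$, all errors in (A.4) are $O(s)$. Note that $s=e^{-\xi}$ is integrable in $\xi$. By (A.1) and (A.5), $y\le0$ cannot hold for all large $\xi$.

**Step 4: Compactness.** We treat three cases.

*Case a: $\gamma<0$.* At late times $\{y\le0\}$ is forward invariant, so $y>0$. Put $\alpha=s^{k-1}/|\gamma|$ and $v=x/(\alpha y)$. Then (A.4) becomes (5), with $\varepsilon_i=o(1)(1+v)$, and Lemma 2 applies.

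If $y\le y_-$ at a late time, then $y$ and $x=\alpha vy$ decay exponentially. By (A.5), $\epsilon/s^2$ would have a positive limit, contrary to (A.1). So $(y,v)$ stays in a compact subset of the open quadrant.

*Case b: $\gamma>0$, or $k=2$ and $G=0$.* Let $\hat\beta=\gamma s^{1-k}$ in the first situation and $\hat\beta=1$ in the second. Put $\kappa=\lim1/\hat\beta\ge0$.

At late times $\{y>0\}$ is forward invariant, so eventually $y>0$. For $0<y\le\hat\beta/2$ we have $\dot y\ge y^2$. Since $\hat\beta^2/4>\frac12\,d\hat\beta/d\xi$ at late times, eventually $y\ge\hat\beta/2$.

Put $u=\hat\beta/y\le2$, $w=x/y$ and $d\sigma=\hat\beta\,d\xi$. Then

$$
\begin{aligned}
du/d\sigma&=-1+w-uw-\kappa u+o(1)u(1+w),\\
d(\log w)/d\sigma&=1/u-w-2k\kappa+o(1)(1+w).
\end{aligned}
$$

Let $K=(4k+1)\kappa+2$ and $\mathcal E=Ku-\log u+w-2\log w$. At late times,

$$
d\mathcal E/d\sigma\le-1-1/u+(K+4)w-w^2/2 .
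$$

This is negative outside a compact subset of $\{0<u\le2,\ w>0\}$. Hence $\mathcal E$ is bounded, and $(x,y)/\hat\beta$ stays in a compact subset of $\mathcal Q$.

*Case c: $k=1$ and $G=0$.* Here $\beta=O(s)$, and $x/s\to\infty$ by (A.1). By (A.5), there are arbitrarily late times with $2y\ge x-Cs$, hence with $y\ge x/3$. While $y>0$, the variables $u=1/y$ and $w=x/y$ satisfy

$$
\dot u=-1-u+w+O(s)u(1+w),\qquad \dot w/w=1/u-2+O(s)(1+w).
$$

For $u\ge4$ and $w\le3$, we have $\dot u<-1$ and $\dot w<0$. So there are arbitrarily late times $\xi_1$ with $u\le4$ and $w\le3$. Also $1/(uw)=y^2/x\le C/s$, because $j$ is bounded.

The function $\mathcal E=2u-\log u+w-\frac32\log w$ therefore satisfies $\mathcal E(\xi_1)\le C\xi_1$. Moreover, $1+u+w\le C\mathcal E$ and

$$
\dot{\mathcal E}=-\frac{(2u-1)^2}{2u}+O(s)(1+u+w)^2\le Cs\,\mathcal E^2 .
$$

Thus $1/\mathcal E\ge1/(C\xi_1)-Ce^{-\xi_1}>0$ from time $\xi_1$ on, if $\xi_1$ is large. So $(x,y)$ stays in a compact subset of $\mathcal Q$.

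**Step 5: The limits.** We use two facts from [14] about a precompact solution of an asymptotically autonomous equation. Its $\omega$-limit set is nonempty, compact and invariant for the limit equation. If that set meets the basin of a sink, the solution converges to the sink.

For $k=1$ the limit equation is (4). By Lemma 3, the solution converges to the equilibrium or to the cycle. The first alternative and (A.3) give row S. In the second, take Floquet coordinates $(\varphi,\varrho)$ about the cycle:

$$
\dot\varrho=\chi\varrho+O(\varrho^2+e^{-\xi}),\qquad \dot\varphi=1+O(|\varrho|+e^{-\xi}).
$$

Since $\chi>0$ and $\varrho\to0$, we have $\varrho=O(e^{-\xi})$. Hence $\varphi-\xi$ converges, which gives row L.

For $k\ge2$ in Case b, the limit equation for $(\tilde x,\tilde y)=(x,y)/\hat\beta$ is

$$
\frac{d\tilde x}{d\sigma}=\tilde x\big(2\tilde y-\tilde x-(2k-1)\kappa\big),\qquad
\frac{d\tilde y}{d\sigma}=\tilde y(\tilde y+\kappa-\tilde x)+\tilde x .
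$$

It has the Dulac function $1/(\tilde x\tilde y^2)$ and one equilibrium in $\mathcal Q$. This is $(3+2\sqrt6,\,3+\sqrt6)$ if $G=0$, and $(4,2)$ otherwise.

For $k\ge2$ in Case a, the limit equation is (5) with $\alpha=\varepsilon_i=0$. It has the Dulac function $1/(yv)$ and the single positive equilibrium $(y,v)=(k/2,\,1+k/2)$.

As in Lemma 3 i), the solution converges to the equilibrium in each of these cases. Now (A.3) gives rows T$_0$, T$_+$ and T$_-$. ∎

## Appendix B: Proof of Theorem 6 i)

Allow arbitrary initial states $(P,L)$ with $P>0$. Lemma 1 and Theorem 4 remain valid, since (H1) was used only to obtain $P>0$. We use the coordinates $(\theta,h,\delta,z_1,z_2)$, where $z_1=\sqrt\epsilon$ and $z_2=\lambda\sqrt\epsilon$. Call a state *exceptional* if it leads to an escape other than type S with $x_\gamma>2$.

It suffices to show that the exceptional states form a null set. Indeed, this set is invariant under the flow. The terminal parameters with $\Gamma_{0f}\notin\{0,\Gamma_0\}$ map submersively into the hypersurface $\delta=0$, where $\delta'=Q_0(1-\Gamma_0/\Gamma_{0f})^2>0$. A flow box and Fubini's theorem then transfer the conclusion to the terminal parameters.

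**Step 1: Types P, L, T$_-$, and S with $x_\gamma\le2$.** By (3),

$$
z_1'=z_2+\frac{\theta^2}{2z_1}-\frac{b_3z_1}2,\qquad
z_2'=-\frac{h\theta}{z_1}-\frac{\theta^2z_2}{2z_1^2}+\Big(b_1-\frac{b_3}2\Big)z_2+b_2z_1 .
$$

The divergence of the full vector field is $-\theta^2/\epsilon$ plus a polynomial, and all five coordinates stay bounded. Let $x_{\rm av}$ be the long-time mean in $\xi$ of $s\theta^2/\epsilon$. The Jacobian of the flow up to time $\tau^*-s$ is then $s^{x_{\rm av}+o(1)}$.

At that time the state lies in a box of volume $O(s^b)$, as follows.

- For P and T$_-$, we have $\theta,z_1=O(s)$. So $b=2$, while $x_{\rm av}=0$.
- For L, and for S with $x_\gamma<2$, we have $\theta=O(s)$, $z_1=O(s^{3/2})$ and $z_2=O(s^{1/2})$. So $b=3$, while $x_{\rm av}<2$.
- For S with $x_\gamma=2$, the value $g=-8G/3$ is fixed, and also $h=G+g+O(s)$. So $b=4$, while $x_{\rm av}=2$.

In each case $b>1+x_{\rm av}$. Split these states into countably many sets, on each of which $\tau^*$ and the box constants are bounded and the Jacobian is at least $s^{b-1-\varepsilon}$, for a fixed $\varepsilon>0$ and all $s$ below a fixed threshold.

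Given a small $s$, each orbit in such a set is between $s$ and $2s$ from its escape time at one of the $O(1/s)$ times $s,2s,3s,\dots$. By change of variables, the set has outer measure at most

$$
Cs^{-1}\cdot s^b\cdot s^{-(b-1-\varepsilon)}=Cs^\varepsilon .
$$

Letting $s\downarrow0$ shows that it is null.

**Step 2: Types T$_0$ and T$_+$.** Fix the type and $k$. Let $d=1$ for T$_0$ and $d=k$ for T$_+$. Put

$$
f=(\epsilon/s^{2k+d},\ \nu/s^{2k}),\qquad \vartheta=(\theta/s^k,\ h/s^{k-d}).
$$

Both converge, and $\lim f_1>0$. By (3),

$$
s^df'=\begin{pmatrix}(2k+d)s^{d-1}f_1-2f_2+\vartheta_1^2\\ 2ks^{d-1}f_2-f_2^2/f_1+\vartheta_1\vartheta_2\end{pmatrix}+s\Psi(s,f,\vartheta),
$$

with $\Psi$ polynomial. At the limit, the Jacobian in $f$ is

$$
\begin{pmatrix}5&-2\\l^2&4-2l\end{pmatrix}\ \text{with } l=4+\sqrt6,\qquad\text{or}\qquad
\begin{pmatrix}0&-2\\l^2&-2l\end{pmatrix}\ \text{with } l=2\gamma>0 .
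$$

Both matrices are Hurwitz. Cover these escapes by countably many families, in each of which $(f,\vartheta,\delta)$ stays in a small ball for $0<s\le s_0$, with $s_0$ small.

Take two members of one family, each written as a function of its own $s$, and denote differences by $\Delta$. Put $\Xi=\sup_{s\le s_0}|\Delta f|$ and $\Lambda=|\Delta\delta_*|$. Both members have $\theta_*=0$ and $h_*=G$. If $k=3$, then $(a_0+a_1-\delta_*)G+c_1=0$, so $\Lambda=0$.

Integrating (2) from $s=0$ gives

$$
|\Delta\delta|+\frac{|\Delta h|}s+\frac{|\Delta\theta|}{s^2}\le C(\Lambda+s^{2k}\Xi).
$$

Hence $|\Delta\vartheta|\le C(\Lambda+s\Xi)$. A quadratic Lyapunov function for the Hurwitz matrix gives

$$
\Xi\le C\big(|\Delta f(s_0)|+\Lambda+s_0\Xi\big),
$$

with $C$ independent of small $s_0$. We can therefore absorb the last term.

Within each family, the state at $s=s_0$ is thus a Lipschitz function of the three numbers $(f(s_0),\delta_*)$. The orbits through these states fill a set of Hausdorff dimension at most four, which is null in $\mathbb R^5$. ∎
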